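\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\defn}[1]{\textup{\textbf{#1}}}

\begin{document}

\begin{center}
{\Large An Approximation Scheme for the Sensor Location Problem\\[3pt]
on Planar Networks of Bounded Degree with Generic Turning Ratios}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:} The Sensor Location Problem asks for the fewest intersections at which traffic must be counted so that the turning ratios determine the flow on a whole road network. We give a polynomial-time approximation scheme for two-way planar networks of bounded degree with generic turning ratios. For each fixed $\varepsilon>0$, it finds a set of intersections that determines the flow for almost all ratios. This set is at most $1+\varepsilon$ times as large as any set that determines the flow for some positive ratios. The scheme also applies to bounded-degree networks given with a drawing that has $O(n)$ overpasses, where $n$ is the number of sources and sinks of traffic. We then show that, unless $\mathrm P=\mathrm{NP}$, three nearby bounded-degree problems have no such scheme: networks with $n^{1+\alpha}$ overpasses for fixed $\alpha>0$, planar networks with arbitrary prescribed positive ratios, and planar networks in which some sensors are already installed.

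\section{Introduction}

A city can afford traffic counters at only a few of its intersections. The counts on the other roads must be deduced from conservation of flow and from the proportions in which drivers turn. Bianco et al.\ (2001) asked for a smallest set of intersections that makes this deduction possible, called the question the Sensor Location Problem (SLP), and proposed greedy heuristics. Bianco et al.\ (2006) proved the problem NP-complete and solved it on some special graphs, and Bianco et al.\ (2014) gave a branch-and-bound method.

Morrison and Martonosi (2015) studied how to verify a proposed solution. They showed that the sources and sinks of traffic must be joined to the observed intersections by vertex-disjoint paths. This condition is sufficient when the unmonitored part of the network is a forest, and they used it to improve placements on street grids. A standard algebraic argument shows that, for almost all turning ratios, it is sufficient on every network. For such ratios SLP is a submodular covering problem, so the greedy algorithm comes within a factor $1+\ln(\Delta+1)$ of the optimum when degrees are at most $\Delta$ (Wolsey, 1982). To our knowledge, it has remained open whether a nearly optimal placement can be found in polynomial time, even on a grid.

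We show that it can. For generic turning ratios, SLP has a polynomial-time approximation scheme on two-way planar networks of bounded degree. A number of overpasses linear in the number of sources and sinks may also be allowed. We further show that, unless $\mathrm P=\mathrm{NP}$, the genericity assumption cannot be dropped, the number of overpasses cannot be raised to a higher power, and there is no scheme for completing a set of sensors that is already installed.

The difficulty is that a sensor may account for traffic originating very far away, and the network may be far larger than the solution. Cutting the network into bounded pieces, or into layers as in Baker (1994), can sever every path many times. We instead use local search, analyzed with planar separators in the manner of Mustafa and Ray (2010) and Chan and Har-Peled (2012). The search optimizes a modified objective, an idea found in Khanna et al.\ (1998), in which some intersections are replaced by roundabouts. Replacing vertices by cycles is a known device for planar flows with vertex capacities (Khuller and Naor, 1994; Kaplan and Nussbaum, 2011). Wang (2019) bounds the number of capacities it violates by the number of terminals, but for SLP an error of that order is as large as the optimum. Our main step is a choice of intersections to leave unreplaced. It makes the error an arbitrarily small fraction of the optimum, and it still allows two solutions to be compared through a small planar graph.

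Section~\ref{sec:defs} fixes the model. Section~\ref{sec:paths} reduces SLP to a question about disjoint paths and states the main theorem. Section~\ref{sec:round} develops the relaxation, and Section~\ref{sec:scheme} analyzes the algorithm. Section~\ref{sec:hard} proves the hardness results. Section~\ref{sec:appl} discusses measured turning ratios, and Section~\ref{sec:conc} concludes.

\section{Definitions}\label{sec:defs}

A road network is a simple graph $G=(V,E)$ of maximum degree at most $\Delta$. Each edge $uv$ is a two-way road, consisting of the arcs $uv$ and $vu$. Traffic begins and ends at a known set $B$ of \defn{centroids}, and we write $n=|B|$. We assume that every component of $G$ contains a centroid and an edge.

The \defn{turning ratios} are numbers $c_{uv}>0$ with $\sum_v c_{uv}=1$ for each $u$. If $x_u$ is the total flow leaving $u$, then arc $uv$ carries $c_{uv}x_u$. The net supply at a centroid is unknown. At the other vertices, conservation of flow reads
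\begin{equation}\label{eq:cons}
x_v=\sum_{u:\,uv\in E}c_{uv}x_u\qquad (v\in V\setminus B).
\end{equation}
A sensor at $m$ measures all arcs into and out of $m$. This is equivalent to revealing $x$ on the set $N[m]$ consisting of $m$ and its neighbors. For $M\subseteq V$, let $N[M]=\bigcup_{m\in M}N[m]$.

\begin{definition}
A set $M$ is \defn{valid} for $c$ if the only solution of \eqref{eq:cons} that vanishes on $N[M]$ is $x=0$. The \defn{Sensor Location Problem} is to find a smallest valid set.
\end{definition}

A statement holds for \defn{generic} ratios, or for almost all ratios, if it fails only on a set of measure zero in the product of simplices from which $c$ is drawn.

We suppose that $G$ is given with a drawing in the plane that has $\chi$ crossings, or \defn{overpasses}, each between two distinct roads. For planar networks a drawing with $\chi=0$ can be found in linear time. An \defn{approximation scheme} is an algorithm that, for each fixed $\varepsilon>0$, runs in polynomial time and returns a solution of size at most $1+\varepsilon$ times the optimum.

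\section{SLP and disjoint paths}\label{sec:paths}

\begin{definition}
Let $\rho(M)$ be the largest number of vertex-disjoint paths from $B$ to $N[M]$, where a path may be a single vertex. The set $M$ is \defn{linked} if $\rho(M)=n$. Let $\tau$ be the smallest size of a linked set.
\end{definition}

Being linked is the $B$-path condition of Morrison and Martonosi (2015), and the first half of the next theorem is theirs. The second half is an instance of the familiar relation between generic rank and disjoint paths (van der Woude, 1991; Hendrickx et al., 2019). We include a proof because our parameters are constrained to sum to one.

\begin{theorem}\label{thm:generic}
If $M$ is valid for some turning ratios, then $M$ is linked. If $M$ is linked, then $M$ is valid for generic turning ratios.
\end{theorem}

\begin{proof}
Suppose $M$ is not linked. By Menger's theorem, a set $Z$ with $|Z|<n$ meets every path from $B$ to $N[M]$. The solutions of \eqref{eq:cons} form a space of dimension at least $n$, so some nonzero solution $x$ vanishes on $Z$. Let $Y$ be the union of the components of $G-Z$ that contain no centroid. Then $x_Y=x_YC_Y$, where $C_Y=(c_{uv})_{u,v\in Y}$. The matrix $C_Y$ is substochastic, and from every vertex of $Y$ some path leaves $Y$. Its powers therefore tend to zero, and $x_Y=0$. Since $N[M]\subseteq Y\cup Z$, the set $M$ is not valid.

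Now suppose $M$ is linked. Fix $n$ disjoint paths, and let $K\subseteq N[M]$ be their set of last vertices. Setting $x=0$ on $K$ turns \eqref{eq:cons} into a square system whose determinant $D(c)$ is a polynomial. It suffices to find one point of the closed product of simplices at which $D\ne0$.

Let each path vertex outside $K$ send all its traffic to its successor. Let each vertex off the paths send all its traffic to a neighbor closer to the paths, and choose the ratios on $K$ arbitrarily. All centroids are first vertices of paths. Downward induction on the distance to the paths shows that $x=0$ off the paths. Equation \eqref{eq:cons} then makes $x$ constant along each path, so $x=0$ everywhere. Thus $D\neq0$ at this point.
\end{proof}

There are finitely many sets $M$. Hence $\tau$ is the optimum of SLP for generic ratios, and it is a lower bound on the optimum for all ratios. Since $B$ is linked and $|N[M]|\le(\Delta+1)|M|$,
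\begin{equation}\label{eq:range}
n/(\Delta+1)\le\tau\le n.
\end{equation}
When $B=V$, the linked sets are the dominating sets. Computing $\tau$ is therefore NP-hard even on planar graphs of maximum degree three (Garey and Johnson, 1979). Our main result is the following.

\begin{theorem}\label{thm:main}
Let $0<\varepsilon\le1$. Given a two-way network of maximum degree $\Delta$ with $n$ centroids, drawn with $\chi$ overpasses, one can find a linked set of size at most
\[
\tau+\varepsilon(n+\chi)
\]
by a deterministic algorithm. The running time is polynomial in the input size, with exponent $2^{O(\Delta^2/\varepsilon)}$.
\end{theorem}

Rescaling $\varepsilon$ and using \eqref{eq:range} gives:

\begin{corollary}\label{cor:ptas}
Fix $\Delta$ and $C$. SLP with generic turning ratios has an approximation scheme on two-way networks of maximum degree $\Delta$ drawn with at most $Cn$ overpasses. In particular, it has one on planar networks of maximum degree $\Delta$.
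\end{corollary}

The next lemma shows that it is enough to find a set that is almost linked.

\begin{lemma}\label{lem:complete}
Any set $M$ can be extended in polynomial time to a linked set of size at most $|M|+n-\rho(M)$.
\end{lemma}

\begin{proof}
Take $\rho(M)$ disjoint paths and shorten each so that it starts at its last centroid. The remaining $n-\rho(M)$ centroids lie on no path. Put a sensor on each of them.
\end{proof}

\section{A relaxation by roundabouts}\label{sec:round}

Two systems of disjoint paths can meet at an intersection and use four different roads there. This prevents us from splitting their difference into disjoint curves. The obstacle disappears if every vertex has degree three, which motivates the following construction.

\begin{definition}
The \defn{roundabout network} $G^\circ$ replaces each vertex $v$ by a directed cycle, the \defn{ring} of $v$, whose vertices are called \defn{ports}. The ring has one port for each arc into or out of $v$. These occur in the cyclic order of the drawing, with the two arcs of a road side by side. Each arc of $G$ becomes a \defn{road arc} between its two ports. The ring has two further ports, one with an incoming \defn{entry stub} and one with an outgoing \defn{exit stub}. A stub is an arc with only one end.

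A \defn{routing} for $M$ is a $0$--$1$ function $F$ on the arcs of $G^\circ$ that is conserved at every port, uses entry stubs only at $B$, and uses exit stubs only at $N[M]$. Its value $|F|$ is the number of entry stubs it uses. Its \defn{load} at $v$ is the number of used arcs, including the stub, that enter the ring of $v$ from outside.
\end{definition}

Each ring has at most $p=2\Delta+2$ ports, and each port meets exactly three arcs. Disjoint paths in $G$ give a routing with load at most one everywhere, but routings can do more. At a four-way roundabout, one unit can pass from north to east while another passes from south to west. We will forbid this near centroids and sensors, with nearness measured by cuts.

Let $G_0$ be the plane graph obtained by deleting all crossed roads. Let $B^*$ consist of $B$ and the ends of the crossed roads, and put $n^*=n+4\chi\ge|B^*|$. For $Y\subseteq V$, let $\delta(Y)$ be the set of edges of $G_0$ with exactly one end in $Y$, and put
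\[
\|Y\|=|\delta(Y)|+|Y\cap B^*|.
\]
Note that $\|Y\cup Y'\|\le\|Y\|+\|Y'\|$.

\begin{definition}
Let $\ell>\Delta$ be an integer. A set $Y$ is \defn{$\ell$-small} if $G_0[Y]$ is connected and $\|Y\|\le\ell$. Let $R_\ell(v)$ be the union of all $\ell$-small sets that contain $v$.
\end{definition}

The set $R_\ell(v)$ contains $v$ and is connected in $G_0$. Moreover $u\in R_\ell(v)$ if and only if $v\in R_\ell(u)$. It may have arbitrarily many vertices, but its boundary is bounded.

\begin{lemma}\label{lem:zone}
We have $\|R_\ell(v)\|\le\ell\,4^\ell$, and $R_\ell(v)$ can be computed in time $|V|^{O(\ell)}$.
\end{lemma}

\begin{proof}
Add to $G_0$ a vertex $\infty$ adjacent to all of $B^*$. Then $\|Y\|$ is the number of edges leaving $Y$. A minimal edge cut between $v$ and $\infty$ is called \emph{important} if no such cut of at most the same size leaves a strictly larger set reachable from $v$. There are at most $4^\ell$ important cuts of size at most $\ell$ (Cygan et al., 2015, Chapter 8; the notion is due to Marx, 2006). The edges leaving an inclusion-maximal $\ell$-small set containing $v$ form an important cut. So $R_\ell(v)$ is a union of at most $4^\ell$ sets that are $\ell$-small, which gives the bound. Every $\ell$-small set is a component of $G_0$ after deleting at most $\ell$ edges, so these sets can be listed in the stated time.
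\end{proof}

Fix an integer $L>\Delta$. Write $R(v)=R_L(v)$ and $R(X)=\bigcup_{v\in X}R(v)$.

\begin{definition}
A vertex is \defn{guarded} for $M$ if it lies in $R(B^*\cup N[M])$. A routing for $M$ is \defn{admissible} if its load is at most one at every guarded vertex. Let $\sigma(M)$ be the largest value of an admissible routing.
\end{definition}

To compute $\sigma(M)$, replace each guarded ring by one arc of capacity one, attaching the entering arcs to its tail and the leaving arcs to its head. Then find an integral maximum flow. This is correct because a single unit can travel around a ring from any port to any other.

\begin{theorem}\label{thm:relax}
For every $M\subseteq V$,
\[
\rho(M)\le\sigma(M)\le\rho(M)+p^2n^*/L.
\]
\end{theorem}

\begin{proof}
Disjoint paths give an admissible routing, which proves the first inequality. For the second, let $Z$ be a set of $\rho(M)\le n$ vertices meeting every path from $B$ to $N[M]$. Consider colorings of the ports in black and white such that
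\begin{enumerate}
\item[(a)] the ring of each vertex outside $Z$ has a single color;
\item[(b)] the two ends of each road arc have the same color;
\item[(c)] the entry ports at $B$ are black and the exit ports at $N[M]$ are white.
\end{enumerate}
Such a coloring exists. Color the rings in a component of $G-Z$ black if the component contains a centroid, and white otherwise. Extend these colors along the road arcs between $V\setminus Z$ and $Z$. Then color the entry ports at $Z$ black and all remaining ports white.

Among the colorings satisfying (a)--(c), choose one with the fewest arcs whose ends differ in color. All such arcs lie on rings of $Z$. Let $a(z)$ be the number of ring arcs at $z$ that go from black to white. If $a(z)>0$, the ring consists of $a(z)$ black runs alternating with $a(z)$ white runs.

A \emph{region} is a maximal connected set of ports of one color, in the plane graph formed by the rings and the arcs of uncrossed roads, with directions ignored. For a region $X$, let $V(X)$ be the set of vertices having a port in $X$. This set is connected in $G_0$. Call $X$ \emph{large} if $\|V(X)\|>L$.

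By (a) and (b), every edge of $\delta(V(X))$ has an end in $V(X)\cap Z$. Each vertex lies in $V(X)$ for at most $p$ regions. Therefore
\[
\sum_X\|V(X)\|\le p\Delta|Z|+p|B^*|\le p^2n^*,
\]
and there are at most $p^2n^*/L$ large regions.

Let $Z'$ be the set of unguarded $z\in Z$ with $a(z)>0$. We claim that every region $X$ meeting the ring of some $z\in Z'$ is large. Suppose first that $V(X)$ avoids $B^*\cup N[M]$. No crossed road ends in $V(X)$, so reversing the color of $X$ preserves (a)--(c). It also reduces the number of two-colored arcs, contrary to our choice. Thus $V(X)$ contains some $v\in B^*\cup N[M]$. If $X$ were not large, then $z\in V(X)\subseteq R(v)$, and $z$ would be guarded. This proves the claim.

We next show that
\begin{equation}\label{eq:euler}
\sum_{z\in Z'}(a(z)-1)\le p^2n^*/L.
\end{equation}
Assume $Z'\neq\emptyset$, and suppose that $b$ black regions and $w$ white regions meet the rings of $Z'$. Place a new node inside each of these rings and join it to one port of every run. Contract each region to a point. The new nodes and the $b$ black points span a plane multigraph $J$ with $|Z'|+b$ nodes, $\sum_{z\in Z'}a(z)$ edges, and no isolated node.

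Every face of $J$ has a corner at a new node. That corner contains an edge to a white point, and this point lies in the face. So $J$ has at most $w$ faces. Euler's formula gives
\[
|Z'|+b-\sum_{z\in Z'}a(z)+w\ge2.
\]
All $b+w$ regions are large, so \eqref{eq:euler} follows.

Finally, let $F$ be an admissible routing, and let $d(z)$ be its net flow from black ports to white ports along the ring of $z$. Summing conservation over all black ports gives $|F|=\sum_{z\in Z}d(z)$. We always have $d(z)\le a(z)$. Also $d(z)$ equals the net flow into the black ports of $z$ from outside the ring, so $d(z)\le1$ when $z$ is guarded. Hence
\[
|F|\le|Z|+\sum_{z\in Z'}(a(z)-1)\le\rho(M)+p^2n^*/L.\qedhere
\]
\end{proof}

\section{An approximation scheme}\label{sec:scheme}

We charge one unit for each sensor and one for each centroid that the relaxation leaves unserved:
\[
\Phi(M)=|M|+n-\sigma(M).
\]
For an integer $r\ge1$, the algorithm proceeds as follows.
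\begin{enumerate}
\item Start with $M=\emptyset$, so that $\Phi(M)=n$.
\item While some $M'$ with $|M\triangle M'|\le r$ has $\Phi(M')<\Phi(M)$, replace $M$ by $M'$.
\item Extend $M$ to a linked set by Lemma~\ref{lem:complete}.
\end{enumerate}
Since $\Phi$ is a nonnegative integer, there are at most $n$ replacements. Each search takes $|V|^{O(r)}$ maximum flow computations. The guarded vertices change as $M$ changes.

\begin{theorem}\label{thm:local}
For $0<\eta\le1$ there is $r=2^{O(L)}/\eta^2$ such that the set $M$ at the end of step 2 satisfies
\[
\Phi(M)\le\tau+\eta n^*.
\]
\end{theorem}

We need some notation and two lemmas. Below, $O_L(\cdot)$ hides a factor of at most $2^{O(L)}$. This absorbs powers of $\Delta$, because $\Delta<L$.

Let $P$ be an admissible routing for $M$ of value $\sigma(M)$. Let $M^*$ be a smallest linked set, and let $Q$ be the routing given by $n$ disjoint paths to $N[M^*]$. Put
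\[
T=B^*\cup N[M]\cup N[M^*],\qquad U=R(T).
\]
Since $|M|\le\Phi(M)\le n$ and $|M^*|\le n$, we have $|T|\le(p+1)n^*$.

\begin{lemma}\label{lem:few}
For every vertex $v$, $|T\cap R_{2L}(v)|=O_L(1)$.
\end{lemma}

\begin{proof}
For each $m\in M$, the routing $P$ uses an exit stub in $N[m]$. Otherwise $P$ would be admissible for $M\setminus\{m\}$, and deleting $m$ would decrease $\Phi$. By the minimality of $M^*$, the routing $Q$ likewise uses an exit stub in $N[m]$ for each $m\in M^*$.

Let $Y=R_{2L}(v)$. By Lemma~\ref{lem:zone}, $Y$ contains $O_L(1)$ vertices of $B^*$, and at most $\Delta\|Y\|=O_L(1)$ roads of $G$ leave it. By conservation, $P$ and $Q$ use $O_L(1)$ exit stubs in $Y$.

Suppose $m\in M\cup M^*$ and $N[m]$ meets $Y$. Either $m$ is an end of a road leaving $Y$, or $N[m]\subseteq Y$. In the second case, $m$ is equal or adjacent to a vertex of $Y$ whose exit stub is used. There are therefore $O_L(1)$ such sensors, and the lemma follows.
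\end{proof}

Call an edge a \defn{fence} if it lies in $\delta(R(v))$ for some $v\in T$. The \defn{blocks} are the vertex sets of the components of $G_0[U]$ after the fences are deleted. Each $R(v)$ with $v\in T$ is a union of blocks, and every edge of $G_0$ leaving a block is a fence.

Call a port \emph{inner} if it belongs to a vertex of $U$, and \emph{outer} otherwise. At an outer port, no crossed road ends and neither routing uses a stub. Each of $P$ and $Q$ uses zero or two of the three arcs there, so they differ on zero or two of them.

Now take the arcs that have an outer end and on which $P\ne Q$. With directions ignored, they form disjoint cycles and paths. The cycles contain only outer ports. Each path has two inner ports as its ends, and all its other ports are outer. We call these paths \defn{strands}.

\begin{definition}
The \defn{exchange graph} $H$ is a multigraph with a node for each block and each overpass. Its edges are
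\begin{enumerate}
\item[\textup{(i)}] the edges of $G_0$ that join two different blocks;
\item[\textup{(ii)}] the strands, each joining the blocks that contain its ends;
\item[\textup{(iii)}] the segments into which the overpasses cut the crossed roads.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:H}
The graph $H$ is planar, has $O_L(n^*)$ nodes, and has maximum degree $O_L(1)$.
\end{lemma}

\begin{proof}
In the drawing of $G^\circ$, keep one arc of each crossed road and place a node at every overpass. The result is a plane graph. The ports of each block are connected in it, and the strands are disjoint. We obtain $H$ from it by deletions and contractions, so $H$ is planar.

Let $u,v\in T$. If a fence in $\delta(R(u))$ has an end in $R(v)$, then $R(u)$ and $R(v)$ meet or are adjacent in $G_0$. The union of two suitable $L$-small sets is then connected and contains $u$ and $v$. Thus $u\in R_{2L}(v)$. By Lemmas~\ref{lem:zone} and~\ref{lem:few}, only $O_L(1)$ fences have an end in $R(v)$.

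Since $R(v)$ is connected, it consists of $O_L(1)$ blocks. So $H$ has $O_L(|T|)+\chi=O_L(n^*)$ nodes. Each block lies in some $R(v)$, and hence meets $O_L(1)$ fences and contains $O_L(1)$ vertices of $T$. An edge of type (i) or (ii) leaves the block along a fence, with at most two such edge ends for each fence. An edge of type (iii) leaves it from a vertex of $B^*$. Overpasses have degree four. This bounds all degrees.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
From a planar graph with $h$ nodes, one can delete $O(h/\sqrt k)$ nodes so that each remaining component has at most $k$ nodes (Lipton and Tarjan, 1980). Apply this to $H$. Call each remaining component, and each single deleted node, a \emph{piece}. Let $e_i$ be the number of edges of $H$ leaving piece $i$. By Lemma~\ref{lem:H},
\begin{equation}\label{eq:cut}
\sum_i e_i=O_L(n^*/\sqrt k).
\end{equation}
Let $W_i$ be the union of the blocks in piece $i$. These sets partition $U$. Every road from $W_i$ to $U\setminus W_i$ contains an edge of $H$ leaving piece $i$, and different roads give different edges.

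\medskip\noindent\emph{The exchanges.}
Let $A_i$ be the set of $m\in M$ with $R(N[m])\subseteq W_i$, and define $A_i^*\subseteq M^*$ in the same way. Call a member of $M\cup M^*$ \emph{split} if it lies in none of these sets. Let $s$ be the number of split sensors.

If $m$ is split, then $R(N[m])$, which is connected in $G$, contains both ends of a road joining two different sets $W_i$. A fixed vertex $v$ lies in $R(N[m])$ only if $N[m]$ meets $T\cap R(v)$. By Lemma~\ref{lem:few}, this happens for $O_L(1)$ sensors. Hence
\begin{equation}\label{eq:split}
s=O_L\Bigl(\sum_i e_i\Bigr).
\end{equation}
Put $M_i=(M\setminus A_i)\cup A_i^*$. Then $|M\triangle M_i|\le|T\cap W_i|=O_L(k)$. We take $r$ to be at least this bound, so that $\Phi(M_i)\ge\Phi(M)$ for every $i$.

\medskip\noindent\emph{A routing for $M_i$.}
Define a $0$--$1$ function $F_i$ by the following rules.
\begin{enumerate}
\item Put $F_i=Q$ on the rings and stubs of $W_i$, on road arcs with both ends in $W_i$, and on strands with both ends in $W_i$.
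\item Put $F_i=\min(P,Q)$ on the other road arcs that have exactly one end in $W_i$.
\item Put $F_i=P$ everywhere else.
\end{enumerate}
Call an arc \emph{broken} if rule 2 applies to it and $P\ne Q$ on it. A broken arc belongs to a road from $W_i$ to $U\setminus W_i$, or is the end arc of a strand leaving piece $i$. So there are at most $2e_i$ broken arcs.

At an outer port of a strand covered by rule 1, $F_i$ agrees with $Q$ on all three arcs, since $P=Q$ on the third. Apart from broken arcs, $F_i$ also agrees with $Q$ at the ports of $W_i$, and it agrees with $P$ at all remaining ports. A broken arc has value zero, which is the value of exactly one of $P$ and $Q$. It therefore upsets conservation at exactly one of its ends. Thus conservation fails at no more than $2e_i$ ports, by one unit at each.

Decompose $F_i$ into directed paths and cycles. Discard the at most $2e_i$ paths that begin or end at an unbalanced port. Also discard the paths whose exit stub is outside $N[M_i]$. To count these, suppose $F_i$ uses the exit stub at $v$.
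\begin{itemize}
\item If $v\notin W_i$, then $P$ uses this stub, so $v\in N[m]$ for some $m\in M$. This sensor is not in $A_i$, and so $v\in N[M_i]$.
\item If $v\in W_i$, then $Q$ uses the stub, so $v\in N[m]$ for some $m\in M^*$. This sensor is either in $A_i^*$ or split.
\end{itemize}
We therefore lose at most $t_i$ further paths, where $t_i$ is the number of vertices of $W_i$ that are equal or adjacent to a split sensor. Note that $\sum_it_i\le(\Delta+1)s$.

What remains is a routing $F_i'\le F_i$ for $M_i$. We check that it is admissible. On every arc entering a ring of $W_i$ we have $F_i\le Q$, so the load there is at most one. A vertex outside $W_i$ that is guarded for $M_i$ is also guarded for $M$, because $R(N[A_i^*])\subseteq W_i$. It lies in $U\setminus W_i$, so $F_i\le P$ on every arc entering its ring. Its load is again at most one.

Let $u_i$ be the number of centroids in $W_i$ whose entry stubs are not used by $P$. Since $Q$ uses the entry stub of every centroid, $F_i$ uses $\sigma(M)+u_i$ entry stubs. Consequently
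\[
\sigma(M_i)\ge\sigma(M)+u_i-2e_i-t_i.
\]

\medskip\noindent\emph{Summing over the pieces.}
We have shown that
\[
0\le\Phi(M_i)-\Phi(M)\le|A_i^*|-|A_i|-u_i+2e_i+t_i.
\]
Now $\sum_i|A_i^*|\le\tau$, $\sum_i|A_i|\ge|M|-s$, and $\sum_iu_i=n-\sigma(M)$. Adding the inequalities and using \eqref{eq:cut} and \eqref{eq:split} gives
\[
\Phi(M)\le\tau+2\sum_ie_i+(\Delta+2)s=\tau+O_L(n^*/\sqrt k).
\]
A suitable $k=2^{O(L)}/\eta^2$ makes the last term at most $\eta n^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run the algorithm with $L=\lceil8p^2/\varepsilon\rceil$ and $\eta=\varepsilon/8$. Then $r=2^{O(\Delta^2/\varepsilon)}$. By Lemma~\ref{lem:complete} and Theorems~\ref{thm:relax} and~\ref{thm:local}, the output is linked and has size at most
\[
|M|+n-\rho(M)\le\Phi(M)+\frac{\varepsilon n^*}{8}\le\tau+\frac{\varepsilon n^*}{4}\le\tau+\varepsilon(n+\chi).\qedhere
\]
\end{proof}

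\section{Limits of approximation}\label{sec:hard}

We now show that three natural extensions of Corollary~\ref{cor:ptas} fail.

\begin{theorem}\label{thm:hard}
Unless $\mathrm P=\mathrm{NP}$, none of the following problems on two-way networks has an approximation scheme.
\begin{enumerate}
\item[\textup{(a)}] Find a smallest linked set in a cubic network drawn with at most $n^{1+\alpha}$ overpasses, where $\alpha>0$ is fixed.
\item[\textup{(b)}] Given a planar network of maximum degree $7$ and a set $M_0$ of installed sensors, find a smallest set $M$ such that $M_0\cup M$ is linked.
\item[\textup{(c)}] Given a planar network of maximum degree $12$ and positive rational turning ratios, find a smallest set that is valid for these ratios.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Minimum dominating set is APX-hard on cubic graphs (Alimonti and Kann, 2000). A cubic graph with $k$ vertices can be drawn with at most $2k^2$ crossings. Take disjoint copies of the drawing and let $B=V$. Then $\chi\le2kn$, which is at most $n^{1+\alpha}$ once the number of copies is a large enough polynomial in $k$. The linked sets are the dominating sets. A solution within $1+\varepsilon$ of the optimum is within $1+\varepsilon$ of the optimum on some copy.
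\end{proof}

For (b) and (c) we use a gap version of three-dimensional matching. An instance has three classes of $q$ elements and a family of triples, each with one element in every class. Every element lies in at least one triple and in at most a constant number. Petrank (1994) showed that, for some constant $\gamma>0$, it is NP-hard to distinguish instances with $q$ disjoint triples from instances with at most $(1-\gamma)q$ disjoint triples.

Suppose at most $(1+\lambda)q$ triples cover all but $\lambda q$ elements. List them, and discard each triple that meets an earlier one. A discarded triple covers at most two new elements, so at least $(1-3\lambda)q$ disjoint triples remain. It therefore suffices, in each reduction, to give a target size with two properties:
\begin{itemize}
\item $q$ disjoint triples yield a solution of the target size;
\item a solution within $1+\varepsilon$ of the target size yields at most $q+O(\varepsilon q)$ triples that cover all but $O(\varepsilon q)$ elements.
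\end{itemize}

\begin{proof}[Proof of (b)]
Replace each element by two copies, called \emph{items}. There are now six classes of $q$ items, numbered $1,\dots,6$, and each triple has one item in every class. For each triple, create a \emph{hub} joined to six \emph{tips}, one for each of its items.

For each item, draw a simple curve that passes through all its tips and starts and ends at tips. An item with one tip gets a one-point curve. We require that curves of the same class be disjoint, that the curves meet the hub stars only at their own tips, and that there be polynomially many crossings, each between two curves. This is possible because a planar graph can be drawn in polynomial time, without crossings, at any prescribed vertex positions with linearly many bends per edge (Pach and Wenger, 2001). Apply this result to the paths of each class, using the positions of the hubs. Put the six drawings in general position, and reroute them in a small disc around each hub to pass through the tips.

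Make each curve a path whose vertices alternate between \emph{givers} and \emph{takers}, with every tip a giver. Make each crossing a common vertex, which is a taker on the curve of lower class and a giver on the curve of higher class. Insert enough vertices that no two crossings are adjacent. Call a giver or taker \emph{plain} if it is not a crossing.

The centroids are the hubs and the plain givers. Attach a new leaf to each hub and each plain taker, and let $M_0$ be the set of these leaves. The network is planar. Hubs have degree $7$, and all other vertices have degree at most $4$. The target size is $q$.

Given $q$ disjoint triples, put sensors on their hubs. Each curve now has exactly one observed tip. Send every other giver to the adjacent taker in the direction of that tip. Each taker is reached exactly once, and a path that reaches a crossing continues to a plain taker on the higher curve. Together with the one-vertex paths at the hubs and observed tips, these paths show that the sensor set is linked.

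Conversely, suppose that adding $k$ hubs and $j$ other vertices gives a linked set, where $k+j\le(1+\varepsilon)q$. Each curve has one more giver than takers. The hubs and plain takers therefore number $n-6q$, and they meet every path from $B$ to $N[M_0]$. Thus $\rho(M_0)\le n-6q$. Adding a hub raises $\rho$ by at most $6$, and adding another vertex raises it by at most $5$. Hence $6k+5j\ge6q$, so $j\le6\varepsilon q$. If $M_1$ consists of $M_0$ and the $k$ hubs, then $\rho(M_1)\ge n-30\varepsilon q$. Take $\rho(M_1)$ disjoint paths, each containing just one centroid.

Fix a class $i$, and suppose that $u$ of its items lie in none of the $k$ triples. Let $\mathcal C$ consist of the curves of these $u$ items and all curves of classes below $i$. Let $X$ be the set of givers on these curves, omitting the $(i-1)k$ tips of chosen hubs. Then $X$ is disjoint from $N[M_1]$.

Map each vertex of $X$ that lies on a path to its successor. The successor is not a centroid, so it is a taker on a curve of $\mathcal C$. Map each crossing in $X$ that lies on no path to itself. It is a taker on a lower curve, which also belongs to $\mathcal C$. This map is injective, and it is undefined on at most $30\varepsilon q$ centroids. Comparing the numbers of givers and takers gives
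\[
(i-1)q+u=|\mathcal C|\le(i-1)k+30\varepsilon q.
\]
So $u\le35\varepsilon q$ for every class, as required.
\end{proof}

The last reduction uses electrical networks. Given positive conductances $g_{uv}=g_{vu}$, put $g_u=\sum_vg_{uv}$ and $c_{uv}=g_{uv}/g_u$. Under the substitution $x_u=g_uh_u$, equation \eqref{eq:cons} says that the potential $h$ is harmonic outside $B$. So $M$ is valid exactly when no nonzero such potential vanishes on $N[M]$.

The \emph{response matrix} of a network with boundary nodes maps the potentials at these nodes to the currents entering there. We use the following facts about the standard well-connected graph $\Sigma_k$. It is a connected plane graph with $O(k^2)$ vertices, maximum degree at most four, and $k$ boundary nodes on its outer face. A symmetric matrix $\Lambda$ with zero row sums is the response matrix of $\Sigma_k$ for some positive conductances if and only if
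\begin{equation}\label{eq:minors}
\det\bigl(-\Lambda_{u_i v_j}\bigr)_{i,j=1}^{\ell}>0
\end{equation}
for all distinct nodes $u_1,\dots,u_\ell,v_\ell,\dots,v_1$ in circular order (Colin de Verdi\`ere et al., 1996; Curtis et al., 1998). The conductances are explicit ratios of products of Pfaffians derived from $\Lambda$ (Kenyon and Wilson, 2009, 2017). They can therefore be computed in polynomial time from a rational $\Lambda$.

\begin{proof}[Proof of (c)]
Replace each element by four items, so that there are $12q$ items and each of the $s$ triples contains $12$ of them. Create one index for each item. For each pair consisting of a triple and one of its items, create a \emph{batch} of $12$ further indices, one \emph{main} and eleven \emph{spare}. There are $n=12q+144s=O(q)$ indices. Order them so that each batch is consecutive and the batches of each triple are consecutive.

Label the boundary nodes of $\Sigma_{2n}$ as $b_1,\dots,b_n,a_n,\dots,a_1$ in circular order. Glue an upper copy to a mirror-image lower copy along $b_1,\dots,b_n$, and let these be the centroids. Any parallel edges are merged by adding their conductances. In the lower copy, join a new hub to the $12$ nodes $a_i$ of each batch. In the upper copy, join a new hub to the $12$ main nodes $a_i$ of each triple. The network is planar. Hubs have degree $12$, and all other vertices have degree at most $8$. Give the edges at the hubs a small conductance $\theta>0$.

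We now choose the other conductances. Let $\Lambda$ be the response matrix of $\Sigma_{2n}$ with unit conductances, split into blocks for the $a$-nodes and $b$-nodes. The block $\Lambda_{aa}$ is positive definite, and $\Lambda_{ab}$ is invertible by \eqref{eq:minors}. Thus $\Pi=-\Lambda_{aa}^{-1}\Lambda_{ab}$ is invertible, and $\Pi\mathbf1=\mathbf1$.

Use $+$ for the upper copy and $-$ for the lower copy. Eliminating the hubs adds $\theta\Gamma^\pm$ to the $aa$ block, where $\Gamma^\pm$ is positive semidefinite and $\Gamma^\pm\mathbf1=0$. Let $S^-$ be the identity. Define $S^+$ by
\[
(S^+\xi)_i=(1-\theta)\xi_i+\theta\xi_{e}
\]
when $i$ is a main index belonging to item $e$, and by $(S^+\xi)_i=\xi_i$ otherwise. Let $\Lambda^\pm$ be the symmetric matrix with
\[
\Lambda^\pm_{aa}=\Lambda_{aa},\qquad
\Lambda^\pm_{ab}=-(\Lambda_{aa}+\theta\Gamma^\pm)S^\pm\Pi.
\]
Its $bb$ block agrees with $\Lambda_{bb}$ off the diagonal, and the diagonal is chosen to make the $b$-rows sum to zero. The $a$-rows also sum to zero, because $S^\pm\Pi\mathbf1=\mathbf1$.

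At $\theta=0$ both matrices equal $\Lambda$. Each minor \eqref{eq:minors} of $\Lambda$ is a positive rational of polynomial bit length. For $\theta\le1$, it changes by at most $\theta\,2^{\mathrm{poly}(n)}$. So for a suitable $\theta=2^{-\mathrm{poly}(n)}$, all these minors remain positive. Give the two copies conductances that realize $\Lambda^+$ and $\Lambda^-$.

Let $h$ be harmonic outside $B$, with values $h_B$ on $B$. Its values $h_a^\pm$ at the $a$-nodes satisfy
\[
(\Lambda_{aa}+\theta\Gamma^\pm)h_a^\pm+\Lambda_{ab}^\pm h_B=0.
\]
Use $\xi=\Pi h_B\in\mathbb R^n$ as coordinates for $h$. Then $h_a^-=\xi$ and $h_a^+=S^+\xi$. The value at a hub is the average of the values at its neighbors. Hence a sensor at a lower hub imposes exactly the $12$ conditions $\xi_i=0$ for its batch. A sensor at an upper hub imposes exactly the $12$ conditions $(1-\theta)\xi_i+\theta\xi_e=0$ for its triple. Any other sensor imposes at most $9$ conditions.

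The target size is $n/12=q+12s$. Given $q$ disjoint triples, their upper hubs and all $12s$ lower hubs force $\xi=0$, so they form a valid set of this size.

Conversely, let $M$ be valid with $|M|\le(1+\varepsilon)n/12$, and suppose $j$ of its members are not hubs. Counting conditions gives $n\le12|M|-3j$, so $j\le\varepsilon n/3$. The hubs of $M$ alone therefore leave a solution space of dimension at most $9j\le3\varepsilon n$.

Each missing lower hub leaves its spare coordinates free in this space. Each item outside the triples of the chosen upper hubs leaves its own coordinate free. So at most $3\varepsilon n$ lower hubs are missing, and at most $3\varepsilon n$ items are uncovered. The number of chosen upper hubs is at most
\[
(1+\varepsilon)n/12-12s+3\varepsilon n\le q+4\varepsilon n.
\]
Since $n=O(q)$, this completes the reduction.
\end{proof}

\section{Applications to traffic sensor placement}\label{sec:appl}

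The algorithm uses only the drawing and the centroids, so a placement can be chosen before any turning ratios are measured. It allows cycles in the unmonitored subgraph, and it applies to street grids with any arrangement of centroids. Measured ratios have finite precision, so it is useful to have a quantitative form of genericity.

\begin{corollary}\label{cor:noise}
Let $M$ be the set returned by the scheme of Corollary~\ref{cor:ptas}. Suppose that $c_{uv}=w_{uv}/\sum_{v'}w_{uv'}$, where the weights are independent and each is uniform on its own set of $k$ positive numbers. With probability at least $1-|V|/k$, the set $M$ is valid for $c$ and is within a factor $1+\varepsilon$ of the smallest set valid for $c$.
\end{corollary}

\begin{proof}
In the square system of Theorem~\ref{thm:generic}, multiply the column of $x_u$ by $\sum_vw_{uv}$. The determinant becomes a nonzero polynomial in the weights, of degree at most $|V|$. By the Schwartz--Zippel lemma, it vanishes with probability at most $|V|/k$. Every valid set has at least $\tau$ members, and $|M|\le(1+\varepsilon)\tau$.
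\end{proof}

The $k$ possible values of a weight may lie in an arbitrarily short interval. The hard instances of Theorem~\ref{thm:hard}(c) thus depend on exact cancellations that a small random perturbation destroys. The corollary concerns uniqueness of the flow; it does not bound the effect of errors in the traffic counts.

\section{Conclusions}\label{sec:conc}

For generic turning ratios, the Sensor Location Problem has an approximation scheme on two-way planar networks of bounded degree, and on bounded-degree networks drawn with $O(n)$ overpasses. The proof enforces vertex-disjointness only behind small cuts around the centroids, sensors and crossed roads, and treats all other intersections as roundabouts. Unless $\mathrm P=\mathrm{NP}$, the result does not extend to $n^{1+\alpha}$ overpasses, to arbitrary prescribed ratios, or to completing an installed set of sensors.

The exponent in our running time is too large for practical use, and we do not know whether it can be made independent of $\varepsilon$. Planar networks of unbounded degree and networks with one-way streets also remain open.

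\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Alimonti, P., and V. Kann. 2000. Some APX-completeness results for cubic graphs. \emph{Theoretical Computer Science} 237:123--134.
\item Baker, B. S. 1994. Approximation algorithms for NP-complete problems on planar graphs. \emph{Journal of the ACM} 41:153--180.
\item Bianco, L., C. Cerrone, R. Cerulli, and M. Gentili. 2014. Locating sensors to observe network arc flows: exact and heuristic approaches. \emph{Computers \& Operations Research} 46:12--22.
\item Bianco, L., G. Confessore, and M. Gentili. 2006. Combinatorial aspects of the sensor location problem. \emph{Annals of Operations Research} 144:201--234.
\item Bianco, L., G. Confessore, and P. Reverberi. 2001. A network based model for traffic sensor location with implications on O/D matrix estimates. \emph{Transportation Science} 35:50--60.
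\item Chan, T. M., and S. Har-Peled. 2012. Approximation algorithms for maximum independent set of pseudo-disks. \emph{Discrete \& Computational Geometry} 48:373--392.
\item Colin de Verdi\`ere, Y., I. Gitler, and D. Vertigan. 1996. R\'eseaux \'electriques planaires II. \emph{Commentarii Mathematici Helvetici} 71:144--167.
\item Curtis, E. B., D. Ingerman, and J. A. Morrow. 1998. Circular planar graphs and resistor networks. \emph{Linear Algebra and its Applications} 283:115--150.
\item Cygan, M., F. V. Fomin, \L. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. 2015. \emph{Parameterized Algorithms}. Springer.
\item Garey, M. R., and D. S. Johnson. 1979. \emph{Computers and Intractability}. Freeman.
\item Hendrickx, J. M., M. Gevers, and A. S. Bazanella. 2019. Identifiability of dynamical networks with partial node measurements. \emph{IEEE Transactions on Automatic Control} 64:2240--2253.
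\item Kaplan, H., and Y. Nussbaum. 2011. Maximum flow in directed planar graphs with vertex capacities. \emph{Algorithmica} 61:174--189.
\item Kenyon, R. W., and D. B. Wilson. 2009. Combinatorics of tripartite boundary connections for trees and dimers. \emph{Electronic Journal of Combinatorics} 16:R112. arXiv:0811.1766.
\item Kenyon, R. W., and D. B. Wilson. 2017. The space of circular planar electrical networks. \emph{SIAM Journal on Discrete Mathematics} 31:1--28. arXiv:1411.7425.
\item Khanna, S., R. Motwani, M. Sudan, and U. Vazirani. 1998. On syntactic versus computational views of approximability. \emph{SIAM Journal on Computing} 28:164--191.
\item Khuller, S., and J. Naor. 1994. Flow in planar graphs with vertex capacities. \emph{Algorithmica} 11:200--225.
\item Lipton, R. J., and R. E. Tarjan. 1980. Applications of a planar separator theorem. \emph{SIAM Journal on Computing} 9:615--627.
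\item Marx, D. 2006. Parameterized graph separation problems. \emph{Theoretical Computer Science} 351:394--406.
\item Morrison, D. R., and S. E. Martonosi. 2015. Characteristics of optimal solutions to the sensor location problem. \emph{Annals of Operations Research} 226:463--478. arXiv:1106.0349.
\item Mustafa, N. H., and S. Ray. 2010. Improved results on geometric hitting set problems. \emph{Discrete \& Computational Geometry} 44:883--895.
\item Pach, J., and R. Wenger. 2001. Embedding planar graphs at fixed vertex locations. \emph{Graphs and Combinatorics} 17:717--728.
\item Petrank, E. 1994. The hardness of approximation: gap location. \emph{Computational Complexity} 4:133--157.
\item van der Woude, J. W. 1991. A graph-theoretic characterization for the rank of the transfer matrix of a structured system. \emph{Mathematics of Control, Signals and Systems} 4:33--40.
\item Wang, Y. 2019. Maximum integer flows in directed planar graphs with multiple sources and sinks and vertex capacities. \emph{Proceedings of SODA}. arXiv:1804.08683.
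\item Wolsey, L. A. 1982. An analysis of the greedy algorithm for the submodular set covering problem. \emph{Combinatorica} 2:385--393.
\end{list}

\end{document}
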